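\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small,labelfont=bf]{caption}
\DeclareCaptionType{alg}[Algorithm][List of Algorithms]
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\T{\mathsf T}
\newcommand\one{\mathbf 1}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\newcommand\sC{\mathcal C}
\newcommand\sG{\mathcal G}
\newcommand\sK{\mathcal K}
\newcommand\sL{\mathcal L}
\newcommand\sP{\mathcal P}
\newcommand\sS{\mathcal S}
\newcommand\sU{\mathcal U}
\newcommand\sV{\mathcal V}
\newcommand\sW{\mathcal W}
\newcommand\sX{\mathcal X}
\newcommand\sY{\mathcal Y}
\newcommand\sZ{\mathcal Z}
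\newcommand\vA{\boldsymbol A}
\newcommand\vb{\boldsymbol b}
\newcommand\vv{\boldsymbol v}
\newcommand\vw{\boldsymbol w}
\newcommand\vz{\boldsymbol z}
\newcommand\vphi{\boldsymbol\phi}
\newcommand\vth{\boldsymbol\theta}
\newcommand\eps{\varepsilon}
\newcommand\reg{\mathrm{Regret}}
\newcommand\by[2]{\stackrel{\text{(#1)}}{#2}}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}

\title{The Regret of Gated Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gated Linear Networks (GLNs) on individual sequences.
In a GLN every neuron forecasts the target and runs its own online learner, without backpropagation.
It was known how to turn the regret bounds of such learners into a bound against piecewise forecasters only when the gates form a hierarchy.
For arbitrary gates and an arbitrary bounded competitor $f$ we determine the regret that local learning guarantees, under square loss and log loss.
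Up to constant factors it equals an explicit quantity $\Phi(f)$ that measures how well $f$ can be glued together from local linear models.
In particular, a GLN of depth $O(k\log T)$ has regret $O(k\log T)$ against every piecewise linear forecaster on $k$ gate cells, hierarchical or not.
For fixed gates exactly three rates occur, $\log T$, $\sqrt{T\log T}$ and $T$, and two linear conditions tell them apart.
GLNs with random half-space gates have vanishing expected average regret against every continuous function on every sequence.
Finally, we show that the benefit of a hierarchy is bounded depth.
Already for a partition into three cells, every local rule for learning bounded weights needs depth $\Omega(\log T)$.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Gated Linear Networks (GLNs) \cite{veness17,veness21} generalize the mixing networks of the PAQ compressors.
A neuron partitions the feature space by a \emph{gate}, keeps one weight vector per cell and uses it to combine the forecasts of the layer below.
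It learns these weights from its own loss alone.
Every neuron solves a convex problem and hence has a regret bound.
For the network as a whole there are limit theorems on i.i.d.\ data \cite{veness17}, and the discussion of rates in \cite{veness21} is heuristic.

Mattern \cite{mattern23} pointed out that a regret analysis of GLNs on individual sequences is missing.
Building on Context Tree Weighting \cite{willems95}, he introduced the Hierarchical Partitioning Forecaster (HPF), whose gates are nested.
An HPF learns locally and has regret $O(k\log T)$ against every Constant Partitioning Forecaster (CPF) made of $k$ segments of the hierarchy.
He identified the nesting as the reason and reported that attempts for arbitrary gates had not succeeded.
This leaves two questions.
What does local learning guarantee when the gates are arbitrary?
And what is the hierarchy needed for?

Several lines of work come close.
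Online gradient boosting \cite{beygelzimer15} competes with the span of a base class, but it trains its stages on linearized losses and its bound contains a $\sqrt T$ term.
Kearns, Roth and Ryu \cite{kearns26} and Bateni et al.\ \cite{bateni26} analyze networks whose nodes each fit the target, and the latter find the optimal dependence on depth along paths.
There the data has a fixed distribution and the nodes are exact minimizers.
Collina et al.\ \cite{collina25} allow adversarial data and obtain $o(T)$ regret under a weak learning condition, which they show to be necessary for their approach.
Their learners need a form of swap regret that GLN neurons are not known to have.
Finally, sleeping experts \cite{freund97,blum20} handle overlapping cells, but their updates use the loss of the final forecast, so they are not local.

\paragraph{Outline and Contribution.}
Section~\ref{sec:notation} fixes the setting.
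Let $R$ be the regret bound of a single neuron, which can be made $O(\log T)$.
We make three contributions.

First, in Section~\ref{sec:meta}, we determine what the bound $R$ implies for the network.
To any gates and any competitor $f$ we assign a cost $\Phi(f)$.
A sufficiently deep GLN has regret $O(\Phi(f))$ on every sequence, whichever learners it uses (Theorem~\ref{thm:upper}).
Conversely, every learner has a lazy version with regret $3R$ for which the network has regret $\Omega(\Phi(f))$ at every depth (Theorem~\ref{thm:lower}).
The constants depend only on a bound for the range of $f$ and of the linear models.
For CPFs we recover the rate of HPF without any nesting (Theorem~\ref{thm:cpf}).

Second, in Section~\ref{sec:rates}, we evaluate $\Phi$.
For fixed gates it has order $R$, $\sqrt{RT}$ or $T$ (Theorem~\ref{thm:three}).
The first case holds exactly if the constant $1$ is a linear combination of indicators of cells on which $f$ is linear, with negative coefficients allowed.
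We also prove universality of random half-space gates on individual sequences, and show that dyadic gates give the minimax exponents for H\"older functions.

Third, in Section~\ref{sec:depth}, we turn to depth.
We exhibit three gates and a CPF with three cells against which a GLN of fixed depth has linear regret, for \emph{every} no-regret rule that learns bounded weights (Theorem~\ref{thm:depth}).
So the guarantee of HPF is false for GLNs of fixed depth, and depth $\Theta(\log T)$ is necessary and sufficient in this example.
For general gates we show that a guarantee at bounded depth requires a hierarchical cover (Theorem~\ref{thm:hierarchy}).

Two ingredients of the upper bounds are known.
Contracting the excess loss stage by stage is the argument of boosting \cite{beygelzimer15}.
That a repair on one group lowers the total loss is the argument behind the batch algorithms of \cite{globus22,tosh22}.

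\section{Basic Notation and Definitions}
\label{sec:notation}

\paragraph{General Notation.}
Vectors and matrices are bold, sets are calligraphic, $\one_\sS$ is the indicator of $\sS$ and $\log$ is the natural logarithm.
The horizon is $T\geq3$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

The feature space $\sX$ is an arbitrary set.
We fix a map $\vphi:\sX\to\RR^n$, a compact convex set $\sW=-\sW\subset\RR^n$ with non-empty interior, and $B\geq1$ such that $|\vw^\T\vphi(x)|\leq B$ for all $\vw\in\sW$ and $x\in\sX$.
In the GLNs of \cite{veness17,veness21} the map $\vphi=1$ is the bias input, and in a linear HPF it is the feature vector.
A \emph{competitor} is a function $f:\sX\to[-B,B]$.
It is \emph{linear on} $\sS$ if $f=\vw^\T\vphi$ on $\sS$ for some $\vw\in\RR^n$.

\paragraph{Losses.}
In round $t$ a forecast $p$ from the forecast space $\sY$ suffers loss $\ell_t(p)$, determined by a label $y_t$.
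We consider two losses, both defined for all real $p$.
\begin{itemize}
\item
\emph{Square loss:} $\ell_t(p)=\frac12(p-y_t)^2$ with $y_t\in\sY=[-1,1]$.
Here we assume $|f|\leq\frac12$.
\item
\emph{Log loss:} $\ell_t(p)=\log(1+e^{-2y_tp})$ with $y_t\in\{-1,1\}$ and $\sY=[-B-\log T,B+\log T]$.
Here $2p$ is a logit, so linear combination is geometric mixing.
\end{itemize}
Up to a term free of $p$ we have $\ell_t(p)=\psi(p)-y_tp$, where $\psi(p)=p^2/2$ or $\psi(p)=\log\cosh p$.
In both cases $0<\psi''\leq1$, and $|\ell_t'|\leq2$ on $\sY$.

\paragraph{Gates, Edits and Blends.}
A \emph{gate} is a partition of $\sX$ into at most $\sigma$ \emph{cells}.
We fix a finite set $\sC$ of gates.

\begin{dfn}
An \emph{edit} for a gate is a pair $(a,g)$ of functions on $\sX$ such that on each cell $\sS$ of the gate $a$ equals a constant $a_\sS\in[-1,1]$ and $g=\vw_\sS^\T\vphi$ for some $\vw_\sS\in\sW$.
It changes a forecast $p$ at $x$ into $p+g(x)-a(x)p$.
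\end{dfn}

\noindent
An edit is what a neuron can do with a single one of its inputs.
The edits for a gate form a symmetric convex set.
We now average edits for different gates so that together they imitate the step from $p$ to $f(x)$.

\begin{dfn}\label{dfn:blend}
A \emph{blend} consists of a \emph{mass} $M>0$, a random gate from $\sC$ and a random edit $(a,g)$ for that gate, such that
\[
M\,\EE\,a(x)\;\geq\;1\;\geq\;M\,\EE\,a(x)^2\qquad\text{for all }x\in\sX.
\]
With $e:=g-af$, its \emph{defect} for the competitor $f$ is
\[
\eps:=\sup_{x\in\sX}\Big[\big(M\,\EE\,a(x)-1\big)^2+M\,\big|\EE\,e(x)\big|+M\,\EE\,e(x)^2\Big].
\]
The \emph{cost} of $f$ is $\Phi(f):=\inf\,(MR+\eps T)$, where the infimum is over all blends.
\end{dfn}

\noindent
Think of $a$ as a piece of a partition of unity and of $e$ as the weighted error of a local model.
Local errors may cancel in the linear term and are otherwise charged only quadratically.
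Since $a\leq1$ we have $M\geq1$.
The blend $M=1$, $a=1$, $g=0$ has defect at most $B+B^2$.
So for $R\leq T$,
\begin{equation}\label{eq:trivial}
R\leq\Phi(f)\leq(1+B+B^2)\,T.
\end{equation}

\section{Meta-Algorithm}
\label{sec:meta}

\subsection{Learning GLNs Sequentially}

Algorithm~\ref{alg:gln} describes a GLN and, as in \cite{mattern23}, leaves the learners open.
A \emph{sequence} consists of features, base forecasts and labels, all arbitrary.
There is at least one base forecast, and $K$ bounds both their number and $|\sC|$.
We write $\reg_T(f)$ for the total loss of the output neuron minus $\sum_t\ell_t(f(x_t))$.

\begin{alg}[ht]
\centering\small
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Input:} Gates $\sC$, depth $L\geq1$, a learner for every neuron, a sequence.\\
\textbf{Output:} The forecasts of the output neuron.\\[4pt]
Each of the layers $1,\dots,L$ has one neuron per gate in $\sC$.
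Layer $L+1$ is the output neuron, with gate $\{\sX\}$.
For $t=1,\dots,T$ do:
\begin{enumerate}
\item Observe $x_t$ and the base forecasts in $\sY$, which form layer $0$.
\item For $l=1,\dots,L+1$: every neuron in layer $l$ receives its cell containing $x_t$, the vector $\vphi(x_t)$ and its \emph{inputs}, the forecasts of layer $l-1$. It issues a forecast in $\sY$.
\item Reveal $y_t$ to all learners.
\end{enumerate}
\end{minipage}}
\caption{Local learning in a GLN.}
\label{alg:gln}
\end{alg}

\subsection{Analysis}

\paragraph{Overview.}
We follow the best neuron of each layer.
While it is much worse than $f$, some edit improves it, and some neuron of the next layer is almost as good as this edit.
We carry this out for CPFs first and then for all competitors.
In this section constants depend only on $B$.

\paragraph{Technical Constraints.}
All we need from the learners is the following.

\begin{asm}\label{asm:local}
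Every neuron \emph{has regret $R$}.
That is, over any run of at most $T$ rounds its forecasts $p_t$ satisfy
\[
\sum_t\ell_t(p_t)\leq\sum_t\ell_t\big(v_t+g(x_t)-a(x_t)v_t\big)+R
\]
for each of its inputs $v$ and each edit $(a,g)$ for its gate.
\end{asm}

\noindent
Online Gradient Descent on a large enough hypercube, the usual learner for GLNs, has $R=O(\sqrt T\log T)$ under log loss at fixed width \cite{veness17}.
(Clipping to $\sY$ costs at most $1/T$ per round.)
One can also achieve $R=O(R_0)$ for
\[
R_0:=\sigma(n+1)\log T+\log K.
\]
To see this, give the parameters of an edit the norm whose unit ball is the set of all edits for the gate.
This set has a $1/T$-net of size at most $(3T)^{\sigma(n+1)}$, and rounding to the net changes the total loss by $O(\log T)$.
Now run exponential weights on all pairs of an input and a net point, with forecasts clipped to $\sY$.
Square loss is exp-concave on $\sY$ and log loss is exp-concave in the probability, so the regret is logarithmic in the number of pairs \cite[Chapter~3]{cesa06}.

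\paragraph{Partitions without a Hierarchy.}
Let $\Delta_l$ be the smallest total loss in layer $l$ minus the total loss of $f$.
The zero edit shows $\reg_T(f)\leq\Delta_L+R$.

\begin{thm}[CPF Loss]\label{thm:cpf}
Let Assumption~\ref{asm:local} hold, for any loss functions.
Let $\sP$ be a partition of $\sX$ into $k$ cells, which may come from different gates, and let $f=\vw_\sS^\T\vphi$ on $\sS\in\sP$ with $\vw_\sS\in\sW$.
On every sequence,
\[
\reg_T(f)\leq(k+1)R+(1-1/k)^L\Delta_0.
\]
\end{thm}
\begin{proof}
Let $v_t$ be the forecasts that attain $\Delta_l$.
The $k$ sums $\sum_{t:x_t\in\sS}[\ell_t(v_t)-\ell_t(f(x_t))]$, $\sS\in\sP$, add up to $\Delta_l$, so one of them is at least $\Delta_l/k$.
For this $\sS$ the edit $(\one_\sS,f\one_\sS)$ replaces $v_t$ by $f(x_t)$ on $\sS$ and changes nothing else.
Hence $\Delta_{l+1}\leq\Delta_l-\Delta_l/k+R$, that is, $\Delta_{l+1}-kR\leq(1-1/k)(\Delta_l-kR)$.
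\end{proof}

\noindent
With $R=O(R_0)$ and depth $O(k\log T)$ the regret is $O(k(\sigma n\log T+\log K))$, simultaneously for all such CPFs.

\paragraph{Progress in a Single Round.}
A general blend may push the forecast away from $f$ on some cells.
The next lemma controls the price of this.
Fix a round, drop its index, and for $p\in\sY$ let
\[
D(h):=\ell(p+h)-\ell(p)-\ell'(p)h=h^2\int_0^1(1-\tau)\,\psi''(p+\tau h)\,d\tau.
\]
The function $D$ is convex, does not depend on the label and satisfies $0\leq D(h)\leq h^2/2$.

\begin{lem}[Curvature]\label{lem:curvature}
There is a constant $\kappa\geq2$ such that for $p\in\sY$, $|f|\leq B$, $d:=f-p$ and $|s|\leq1$ we have $D(sd)\leq\kappa s^2D(d)$ and $\ell'(p)\,d\leq\sqrt{\kappa D(d)}$.
\end{lem}
\begin{proof}
For square loss $D(h)=h^2/2$ and $\kappa=8$ works.
For log loss $e^{-2|z|}\leq\psi''(z)\leq4e^{-2|z|}$.
For $\tau\in[0,1]$ we have $|p+\tau sd|\geq(1-\tau)|p|-B\geq|p+\tau d|-2B$.
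So $\psi''(p+\tau sd)\leq4e^{4B}\psi''(p+\tau d)$, which gives the first claim.
By convexity $\ell'(p)d\leq\ell(f)\leq2B+1$, hence $\ell'(p)d\leq(2B+1)\min\{|d|,1\}$.
Moreover $D(d)=\int_p^f(f-z)\psi''(z)\,dz\geq\frac12e^{-2B-2}\min\{|d|,1\}^2$, which gives the second claim.
\end{proof}

\begin{lem}[One Round]\label{lem:round}
Let $\lambda:=1/(4\kappa)$.
For a blend with mass $M$ and defect $\eps$, at every $x\in\sX$, for every $p\in\sY$ and every label,
\[
M\,\EE\big[\ell(p)-\ell(p+\lambda(g-ap))\big]\geq\lambda\big[\ell(p)-\ell(f)-\kappa\eps\big].
\]
\end{lem}
\begin{proof}
Let $d:=f-p$ and $u:=M\,\EE\,a\geq1$, and note $g-ap=e+ad$.
By convexity and Lemma~\ref{lem:curvature},
\begin{equation}\label{eq:split}
D(\lambda(e+ad))\leq\tfrac12D(2\lambda e)+\tfrac12D(2\lambda ad)\leq\lambda^2e^2+\tfrac\lambda2a^2D(d).
\end{equation}
We get
\begin{align*}
\tfrac M\lambda\,\EE\big[\ell(p)-\ell(p+\lambda(e+ad))\big]
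&\by a\geq-\ell'(p)\,(M\,\EE\,e+ud)-M\,\EE\,e^2-\tfrac12D(d)\\
&\by b\geq\ell(p)-\ell(f)-2M|\EE\,e|-M\,\EE\,e^2\\
&\qquad-(u-1)\,\ell'(p)d+\tfrac12D(d)\\
&\by c\geq\ell(p)-\ell(f)-\kappa\eps,
\end{align*}
where we used
(a)~inequality \eqref{eq:split}, $\lambda\leq1$ and $M\,\EE\,a^2\leq1$,
(b)~$\ell(p)-\ell(f)=-\ell'(p)d-D(d)$ and $|\ell'(p)|\leq2$, and
(c)~$(u-1)\ell'(p)d\leq(u-1)\sqrt{\kappa D(d)}\leq\frac\kappa2(u-1)^2+\frac12D(d)$.
\end{proof}

\paragraph{Total Loss.}
Lemma~\ref{lem:round} holds for all $p$, so it applies to the forecasts of a neuron however these were produced.

\begin{thm}[Total Loss]\label{thm:upper}
Let Assumption~\ref{asm:local} hold.
For every sequence, every competitor $f$ and every blend with mass $M$ and defect $\eps$,
\begin{equation}\label{eq:upper}
\reg_T(f)\leq(4\kappa M+1)R+\kappa\eps T+Te^{-(L-1)/(4\kappa M)}.
\end{equation}
In particular $\reg_T(f)\leq C\,\Phi(f)$ if $R\geq1$ and $L\geq C\,(\Phi(f)/R)\log T$.
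\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:round} to the forecasts of the best neuron in layer $l$ and sum over $t$.
On average the edit $(\lambda a,\lambda g)$ lowers their total loss by at least $\frac\lambda M(\Delta_l-\kappa\eps T)$.
Layer $l+1$ has a neuron for the gate of every such edit, so
\begin{equation}\label{eq:recursion}
\Delta_{l+1}\leq\Delta_l-\tfrac\lambda M(\Delta_l-\kappa\eps T)+R.
\end{equation}
For $\Delta^*:=\kappa\eps T+MR/\lambda$ this reads $\Delta_{l+1}-\Delta^*\leq(1-\frac\lambda M)(\Delta_l-\Delta^*)$.
The edit $(1,0)$ forecasts $0$, at a loss of at most $1$ per round, so $\Delta_1\leq T+R\leq T+\Delta^*$.
Iterating proves \eqref{eq:upper}.
For the last claim take a blend with $MR+\eps T\leq2\Phi(f)$.
\end{proof}

\subsection{A Matching Lower Bound}

\paragraph{Overview.}
The \emph{lazy version} of a learner with regret $R$ forecasts the average of its inputs, which is the initialization recommended in \cite{veness21}.
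As soon as its regret in the sense of Assumption~\ref{asm:local} exceeds $R$, it hands over to a fresh copy of the learner.
If $R$ is at least the largest loss of a single round, the lazy version has regret $3R$.
We construct a base forecast that is worse than $f$ by $\Omega(\Phi(f))$ and that no edit improves by more than $R$.
It passes through a lazy network unchanged.

\paragraph{Duality.}
Let $\delta:=\frac14$ for square loss and $\delta:=1-\tanh(B+1)$ for log loss.
A triple $(x,d,r)\in\sX\times[-\delta,\delta]^2$ describes a round with feature $x$, base forecast $p:=f(x)-d$ and a label of mean $\psi'(p)+r$.
By the choice of $\delta$ we have $p\in\sY$, and the mean lies in $[-1,1]$.
An edit moves $p$ by $h:=e(x)+a(x)d$, where $|h|\leq2B+1$.
Fix a constant $\gamma\in(0,\frac14]$ with $D(h)\geq2\gamma h^2$ for all such $p$ and $h$.
For a finitely supported distribution $\nu$ on triples let
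\[
J(\nu):=\EE_\nu[rd-d^2],\qquad H(\nu):=\max_{\text{edits}}\ \EE_\nu[rh-\gamma h^2]\geq0,
\]
where the maximum includes all gates in $\sC$.

\begin{lem}[Duality]\label{lem:dual}
There is a constant $C_1$ such that for $0<R\leq T$ and all $N>0$,
\[
\Phi(f)\leq C_1(NR+\eta T),\qquad\text{where }\eta:=\sup_\nu\,[J(\nu)-NH(\nu)].
\]
\end{lem}
\begin{proof}
The distributions on edits form a compact convex set.
The payoff $\EE_\nu[rd-d^2-N\,\EE(rh-\gamma h^2)]$ is affine and continuous on this set and affine in $\nu$.
By the minimax theorem \cite{fan53} there is a random edit whose payoff is at most $\eta$ for every triple.
Fix $x$ and let $u:=N\,\EE\,a$, $q:=N\,\EE\,a^2$, $\bar e:=N\,\EE\,e$ and $v:=N\,\EE\,e^2$.
Then for all $d,r\in[-\delta,\delta]$,
\[
r\big((1-u)d-\bar e\big)-d^2+\gamma\big(v+2dN\,\EE[ae]+qd^2\big)\leq\eta.
\]
Taking $d=0$ gives $\delta|\bar e|+\gamma v\leq\eta$.
Averaging over $(d,r)$ and $(-d,-r)$ gives
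\[
rd(1-u)-d^2+\gamma qd^2\leq\eta.
\]
With $r=0$ and $d=\delta$ this yields $\gamma q\leq1+\eta/\delta^2$.
With $r=\pm\delta$ and $d=\frac\delta2\min\{|1-u|,1\}$ it yields $\min\{|1-u|,1\}\leq s:=2\sqrt\eta/\delta$.

\medskip\noindent\textit{Case 1: $s>\frac12$.}
Then $\eta>\delta^2/16$ and the claim follows from \eqref{eq:trivial}.

\medskip\noindent\textit{Case 2: $s\leq\frac12$.}
Then $|1-u|\leq s$ and $q\leq2/\gamma$ at every $x$.
Multiply the random edit by $\gamma/4$ and give it the mass $M:=4N/(\gamma(1-s))\leq8N/\gamma$.
For the new edit,
\[
M\,\EE\,a=\frac u{1-s}\in[1,1+4s],\qquad M\,\EE\,a^2=\frac{\gamma q}{4(1-s)}\leq1.
\]
So this is a blend, and its defect is at most $16s^2+2\eta/\delta+\eta/2\leq C\eta$.
\end{proof}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $CR_0\leq R\leq T$.
For every $\sC$ and every competitor $f$ there is a sequence on which every GLN built from lazy versions of learners with regret $R$, of any depth, satisfies
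\[
\reg_T(f)\geq c\,\Phi(f).
\]
\end{thm}
\begin{proof}
\textit{The distribution.}
Apply Lemma~\ref{lem:dual} with $N:=\Phi(f)/(2C_1R)$.
It gives $\eta T\geq NR$, so some $\nu$ has $TJ(\nu)\geq N(TH(\nu)+R/2)$.
If $TH(\nu)>R/2$, scale $\nu$ by $R/(2TH(\nu))$ and put the remaining probability on a triple with $d=r=0$.
This triple adds nothing to $J$ and nothing positive to $H$.
In either case we obtain $\nu$ with
\[
TH(\nu)\leq R/2,\qquad TJ(\nu)\geq NR/2=\Phi(f)/(4C_1).
\]
Draw $T$ independent triples from $\nu$.
In round $t$ let all base forecasts be $p_t$ and draw $y_t\in\{-1,1\}$ with mean $\psi'(p_t)+r_t$.

\medskip\noindent\textit{No neuron hands over.}
A fixed edit gains $X_t:=\ell_t(p_t)-\ell_t(p_t+h_t)=(y_t-\psi'(p_t))h_t-D(h_t)$ in round $t$.
We have $|X_t|\leq C|h_t|$ and $\EE X_t\leq\EE_\nu[rh-2\gamma h^2]$.
Since $e^z\leq1+z+z^2$ for $|z|\leq1$, a small constant $\theta>0$ satisfies
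\[
\EE\,e^{\theta X_t}\leq1+\theta\,\EE_\nu[rh-\gamma h^2]\leq e^{\theta R/(2T)}.
\]
By the maximal inequality for non-negative supermartingales, some partial sum of the $X_t$ exceeds $3R/4$ with probability at most $e^{-\theta R/4}$.
Take a union bound over $1/T$-nets for all gates, which contain at most $K(3T)^{\sigma(n+1)}$ edits.
Rounding to a net changes each partial sum by at most $C$.
As $R\geq CR_0$, with probability at least $\frac34$ no edit gains more than $R$ on any prefix.
This covers the output neuron, whose edits are edits for every gate.
On this event every neuron forecasts $p_t$ in every round, by induction over rounds and layers.

\medskip\noindent\textit{The base forecast has large regret.}
Let $Z_t:=\ell_t(p_t)-\ell_t(f(x_t))$.
Then $|Z_t|\leq3|d_t|$ and $\EE Z_t\geq\EE_\nu[rd-d^2/2]$, so $\EE\,e^{-Z_t/18}\leq e^{-J(\nu)/18}$.
By Markov's inequality, $\sum_tZ_t\leq TJ(\nu)/2$ has probability at most $e^{-TJ(\nu)/36}$.
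This is at most $\frac14$, because $\Phi(f)\geq R\geq CR_0$.
Hence on some sequence no neuron hands over and the regret is at least $\Phi(f)/(8C_1)$.
\end{proof}

\noindent
The proof does not use the width or the wiring of the network.
Nor does it help to let neurons compete with all combinations of their inputs whose weights have $1$-norm at most $b$ on each cell.
On equal inputs such a combination is $p+(b+1)h$ for an edit $h$, and by convexity it gains at most $b+1$ times as much as that edit.
Running the proof with $R/(b+1)$ gives the theorem for this class, with constants that also depend on $b$.

Theorem~\ref{thm:lower} concerns what follows from local regret bounds, and a particular learner may do better.
Appendix~\ref{app:ridge} shows that the same obstruction occurs for ordinary ridge regression.

\section{Regret for Concrete Gates}
\label{sec:rates}

\paragraph{Overview.}
By Theorems~\ref{thm:upper} and~\ref{thm:lower} it remains to compute $\Phi$.
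We first do so for fixed gates and then consider two families that grow with $T$.

\subsection{Three Rates}

Let $\sL$ be the set of cells on which $f$ is linear.
Let $\sV$ be the span of the functions $\one_\sS\,\vw^\T\vphi$ over all cells $\sS$ and all $\vw\in\RR^n$.

\begin{thm}[Three Rates]\label{thm:three}
Fix $\sC$, $\vphi$, $\sW$ and $f$.
Uniformly over $1\leq R\leq T$ we have:
\begin{enumerate}[label=(\roman*)]
\item If $1=\sum_{\sS\in\sL}\alpha_\sS\one_\sS$ for some real $\alpha_\sS$, then $\Phi(f)=\Theta(R)$.
\item If there are no such $\alpha_\sS$ and $f\in\sV$, then $\Phi(f)=\Theta(\sqrt{RT})$.
\item If $f\notin\sV$, then $\Phi(f)=\Theta(T)$.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{Case (i).}
Let $A:=\sum_\sS|\alpha_\sS|\geq1$.
Draw $\sS$ with probability $|\alpha_\sS|/A$ and let $a:=\operatorname{sign}(\alpha_\sS)\frac AM\one_\sS$ and $g:=af$.
For a large enough constant $M$ this is an edit, with $M\,\EE\,a=1$ and $M\,\EE\,a^2\leq A^2/M\leq1$.
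Since $e=0$ the defect is $0$, and $R\leq\Phi(f)\leq MR$.

\medskip\noindent\textit{Case (ii), upper bound.}
Since $f\in\sV$ there are $A\geq1$ and a random edit $(0,g_0)$ with $f=A\,\EE\,g_0$.
For $M\geq A$ let $a:=1/M$ and $g:=Ag_0/M$.
This is a blend with $M\,\EE\,a=1$, $\EE\,e=0$ and
\begin{equation}\label{eq:additive}
\eps=\sup_x\ \EE\,(Ag_0(x)-f(x))^2/M\leq A^2B^2/M.
\end{equation}
The choice $M=A\sqrt{T/R}$ gives $\Phi(f)\leq(1+B^2)A\sqrt{RT}$.

\medskip\noindent\textit{Case (ii), lower bound.}
Take any blend and let $\sG$ be its random gate.
For a cell $\sS$ let $\alpha_\sS:=M\,\EE[a_\sS;\sS\in\sG]$ and $\vb_\sS:=M\,\EE[\vw_\sS;\sS\in\sG]$.
For $x\in\sS$ we have
\[
|\vb_\sS^\T\vphi(x)-\alpha_\sS f(x)|=M\,\big|\EE[e(x);\sS\in\sG]\big|\leq M\sqrt{\EE\,e(x)^2}\leq\sqrt{M\eps}.
\]
For $\sS\notin\sL$ the uniform distance on $\sS$ from $f$ to the linear functions is positive, so $|\alpha_\sS|\leq C\sqrt{M\eps}$.
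Since $\sum_\sS\alpha_\sS\one_\sS=M\,\EE\,a$ and $M\geq1$,
\[
\Big\|1-\sum_{\sS\in\sL}\alpha_\sS\one_\sS\Big\|_\infty\leq\sqrt\eps+C\sqrt{M\eps}\leq C\sqrt{M\eps}.
\]
The left side is at least the distance from $1$ to a finite-dimensional space that does not contain it.
So $M\eps\geq c$ and $MR+\eps T\geq2\sqrt{cRT}$.

\medskip\noindent\textit{Case (iii).}
Every blend has $M\,\EE\,g\in\sV$ and $\norm{M\,\EE\,g-f}_\infty\leq\eps+B\sqrt\eps$.
Hence $\eps\geq c$, and \eqref{eq:trivial} gives the upper bound.
\end{proof}

\noindent
We give examples with $\vphi=1$.
For threshold gates on an interval, a step function with one jump at a threshold is in case~(i), and one with two such jumps is in case~(ii).
For two bits with one gate each, the parity is in case~(iii).
To see that signs matter, let $\sX=\{1,\dots,6\}$ and $f=\frac12\one_{\{1,2,3\}}$, and take a gate $\{\sS,\sX\setminus\sS\}$ for each set $\sS$ in
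\[
1=\one_{\{1,2\}}+\one_{\{2,3\}}-\one_{\{2\}}+\one_{\{4,5\}}+\one_{\{5,6\}}-\one_{\{5\}}.
\]
No partition of $\sX$ consists of cells from $\sL$, yet $f$ is in case~(i).

\subsection{Choosing the Gates}

\paragraph{Random Half-spaces.}
In \cite{veness21} each neuron draws its own gate from a distribution $\pi$, so the layers differ.
Fix the sequence in advance and consider a blend whose gate has distribution $\pi$.
Learning is local, so layer $l$ is independent of the gates in layer $l+1$.
Given the gate of one neuron in layer $l+1$, draw the edit from its conditional distribution.
Then \eqref{eq:recursion} holds in conditional expectation.
Thus \eqref{eq:upper} holds in expectation at every width, including width one.

\begin{cor}[Universality]
Consider log loss, $\vphi=1$ and a compact set $\sX\subset\RR^m$.
Let every neuron in layers $1,\dots,L$ be gated by an independent half-space with uniform unit normal and standard normal offset, and let Assumption~\ref{asm:local} hold with $R=o(T)$.
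Then for every continuous $f$ with $\max|f|<B$,
\[
\limsup_{L,T\to\infty}\ \sup_{\text{sequences}}\ \frac{\EE\,\reg_T(f)}T\leq0.
\]
\end{cor}
\begin{proof}
Let $\sK$ consist of all functions $A\,\EE\,g_0$, where $A\geq1$ and the edit $(0,g_0)$ is a measurable function of the random half-space.
For a competitor in $\sK$ the claim follows from \eqref{eq:upper} and \eqref{eq:additive} with $M$ fixed and arbitrarily large.
The set $\sK$ is a linear space of continuous functions, since a given point lies on the random hyperplane with probability $0$.
A signed measure that annihilates $\sK$ gives mass $0$ to almost every half-space.
Then almost all its one-dimensional projections vanish, hence so do its Fourier transform and the measure itself.
So $\sK$ is uniformly dense in the continuous functions, and the loss is $2$-Lipschitz.
\end{proof}

\noindent
This is a counterpart for individual sequences of the capacity theorem in \cite{veness17}.
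For $f=A\,\EE\,g_0$ the expected regret is $O(A\sqrt{RT})$ at depth $O(A\sqrt{T/R}\log T)$.

\paragraph{Dyadic Cubes.}
Let $\sX=[0,1)^m$, $\vphi=1$, $\sW=[-1,1]$ and $N:=T/R\geq1$.
Use a gate $\{\sS,\sX\setminus\sS\}$ for every dyadic cube of level $j\leq j_1:=\lfloor\frac1m\log_2N\rfloor$.
There are at most $2T$ gates, so $R=O(\log T)$ is possible.
Let $|f|\leq\frac12$ and $|f(x)-f(x')|\leq\norm{x-x'}_\infty^\beta$ with $0<\beta\leq1$.
Let $f_j(x)$ be the value of $f$ at the lowest corner of the level-$j$ cube containing $x$, and let $j_0:=\lfloor\frac1{2\beta+m}\log_2N\rfloor$.
Give each cube $\sS$ of level $j_0$ the edit $(\one_\sS,f_{j_0}\one_\sS)$ with weight $1$.
Give each cube of level $j\in(j_0,j_1]$ the edit $(0,(f_j-f_{j-1})\one_\sS/\mu_j)$ with weight $\mu_j:=2^{-\beta j}\sqrt{N2^{-jm}}\geq2^{-\beta j}$.
Let $M$ be the total weight and draw edits in proportion to weight.
Then $M\,\EE\,a=M\,\EE\,a^2=1$, and $M\,\EE\,e=f_{j_1}-f$ by telescoping.
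We get
\[
\Phi(f)/R\leq2^{j_0m}+N4^{-\beta j_0}+N2^{-\beta j_1}+2\sqrt N\sum_{j_0<j\leq j_1}2^{j(m/2-\beta)}.
\]
Up to logarithmic factors the regret of a deep enough network is thus at most $T^{\max\{m/(2\beta+m),\,1-\beta/m\}}$, for all $\beta$ at once.
These are the minimax exponents for square loss \cite{rakhlin14}; see \cite{gaillard15,liautaud24} for algorithms based on explicit chaining.
Comparing $f$ with a single piecewise constant CPF gives only the exponent $m/(\beta+m)$.

\section{Depth and Hierarchy}
\label{sec:depth}

\paragraph{Overview.}
The depth of an HPF does not depend on $T$, while Theorem~\ref{thm:cpf} needs depth $O(k\log T)$.
We show that this difference cannot be removed.
The main example is the set of \emph{flat gates}: $\sX=\{1,\dots,k\}$ with $k\geq3$, $\vphi=1$, and the $j$-th gate has the cells $\{j\}$ and $\sS_j:=\sX\setminus\{j\}$.
Here every competitor is a CPF with $k$ cells.
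For $k=3$ these are half-plane gates on the vertices of a triangle.

\subsection{Logarithmic Depth for Every Learner}

We first build errors that least squares shrinks only by the factor $\rho:=\frac{k-1}{k+1}$ per layer.
They alternate between two directions, like the worst case of steepest descent \cite{akaike59}.
Let $x$ be uniform on $\sX$.
Independently of $x$, let $s_0,\dots,s_k$ be pairwise uncorrelated random signs with mean $0$, and let $\bar s$ be the average of the $s_i$ over $i\in\sS_x$.
Define
\[
\xi:=\sqrt{\tfrac{k-2}{k-1}}\,s_0,\qquad\zeta_j:=\frac{s_j-\bar s}{\sqrt k},\qquad u^l_j:=\one_{\sS_j}(x)\,\rho^l\big(\xi+(-1)^l\zeta_j\big).
\]
We give the output neuron the index $j=0$, with $\sS_0:=\sX$ and $u_0^{l+1}:=\frac{k-1}k\rho^l\xi$.
All these errors have mean $0$ given $x$ and absolute value at most $3$.

\begin{lem}[Persistent Errors]\label{lem:errors}
For $l\geq0$ and $0\leq j\leq k$ we have:
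\begin{enumerate}[label=(\roman*)]
\item On $\sS_j$, the error $u_j^{l+1}$ is a combination of $u_1^l,\dots,u_k^l$ with weights in $[-1,1]$ that sum to $1$.
\item $\EE[u_j^{l+1}u_i^l]=\EE[(u_j^{l+1})^2]$ for all $1\leq i\leq k$.
\item $\EE[\one_{\sS_j}(\sum_iw_iu_i^l)^2]\geq c\rho^{2l}\norm\vw^2$ for all $\vw\in\RR^k$, where $c$ depends on $k$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\sum_iu_i^l=(k-1)\rho^l\xi$.
So (i) holds for $j=0$ with weights $1/k$.
For $j\geq1$ it holds because $u_j^{l+1}=\frac2{k+1}\sum_iu_i^l-\rho u_j^l$ on $\sS_j$.

By (i) it suffices for (ii) that the left side is the same for all $i$.
For $j=0$ this is symmetry.
For $j\geq1$ let $\omega:=\frac{k-2}{k(k-1)}$.
Given $x$, we have $\EE\xi^2=k\omega$, $\EE\xi\zeta_j=0$, $\EE\zeta_j^2=\omega$ and $\EE\zeta_i\zeta_j=-\omega/(k-2)$ for distinct $i,j\in\sS_x$.
Up to the factor $\rho^{2l+1}/k$, the left side is $(k-1)(k\omega-\omega)$ for $i=j$ and $(k-2)k\omega+\omega$ for $i\neq j$.
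Both equal $(k-1)^2\omega$.

Given $x$, the second moment of $\sum_iw_iu_i^l$ is $\rho^{2l}[k\omega(\sum_{i\neq x}w_i)^2+\frac1k\sum_{i\neq x}(w_i-\bar w)^2]$, where $\bar w$ is the average over $i\neq x$.
This form is positive definite in $(w_i)_{i\neq x}$.
Since $\sS_j$ has at least two points, (iii) follows.
\end{proof}

\noindent
Call a neuron \emph{weight-based} if it works as follows.
Before each round it chooses, by any rule, a weight vector in $[-b,b]^{k+1}$ for each of its cells, where $b\geq B$.
It applies the active vector to its $k$ inputs and the bias, and this linear forecast has regret at most $R$ against the best fixed vectors.
It passes the forecast on after clipping to a fixed bounded interval with the values of $f$ in its interior.
Online Gradient Descent as in \cite{veness17} and the second-order learners of \cite{hazan07} are of this kind.

\begin{thm}[Depth]\label{thm:depth}
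Consider either loss, the flat gates, $k$ base forecasts and an injective competitor $f$.
There is a constant $C$, depending on $k$, $b$, $f$ and the clipping interval, such that every GLN of depth $L$ with weight-based neurons has a sequence with
\[
\reg_T(f)\geq C^{-L}\,T-R.
\]
\end{thm}

\noindent
So if $R=o(T)$ the regret is linear at every fixed depth.
If both $R$ and the regret are to be $O(T^\beta)$ for some $\beta<1$, then $L=\Omega(\log T)$.

\begin{proof}
Draw the rounds independently.
The feature $x$ has probability proportional to $1/\psi''(f(x))$ and the signs are independent and uniform.
The label is in $\{-1,1\}$, with mean $\psi'(f(x))$ given $x$ and the signs.
The base forecasts are $f+\tau u_j^0$, where $\tau>0$ is so small that $f\pm3\tau$ lies in $\sY$ and in the clipping interval.
For random sequences let $\ip zh:=\frac1T\sum_t\EE[\psi''(f(x_t))z_th_t]$, with norm $\norm\cdot$.
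This inner product weights all $x$ equally, so Lemma~\ref{lem:errors} applies to it.
Call $f+\tau u_j^l$ the \emph{ideal} forecast of neuron $j$ in layer $l$.
Let $\delta_l$ be the largest norm of actual minus ideal forecast in layer $l$, so $\delta_0=0$.

\medskip\noindent\textit{Neurons follow the ideal forecasts.}
Fix neuron $j$ in layer $l+1$ and let $r:=\tau u_j^{l+1}$.
As reference take the weights of Lemma~\ref{lem:errors}(i) with zero bias on $\sS_j$, and only the bias $f(j)$ on $\{j\}$.
On ideal inputs they forecast $f+r$.
On the actual inputs they forecast some $q$ with $\norm{q-f-r}\leq C\delta_l$.
Let $q+z$ be the linear forecast of the neuron.
All forecasts lie in a fixed interval, on which $\psi''\geq c$, and $|\psi'(q)-\psi'(f)-\psi''(f)r|\leq|q-f-r|+C\tau^2$.
Taking expectations in the regret bound thus gives
\begin{equation}\label{eq:follow}
R/T\geq\ip rz-C(\delta_l+\tau^2)\norm z+c\norm z^2.
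\end{equation}
Write $z=h+h'$, where $h$ applies the difference of actual and reference weights to the ideal inputs and the bias.
Weights are bounded, so $\norm{h'}\leq C\delta_l$.
For the cell $\sS_j$ let this difference be $\vw_t$ on the inputs and $w_{t,0}$ on the bias, and let $\Sigma_t$ be the sum of the entries of $\vw_t$.
These are independent of round $t$.
On $\sS_j$ we have $h_t=\Sigma_tf+w_{t,0}+\tau\sum_iw_{t,i}u_i^l$.
The errors have mean $0$ given $x$, and $f$ is not constant on $\sS_j$.
With Lemma~\ref{lem:errors}(iii) this yields
\begin{equation}\label{eq:identify}
\norm h^2\geq\frac cT\sum_t\EE\Big[\Sigma_t^2+\tau^2\rho^{2l}\sum_{i\geq1}w_{t,i}^2\Big].
\end{equation}
The function $r$ vanishes outside $\sS_j$ and $|r|\leq3\tau\rho^l$.
Hence
\[
|\ip rh|\by a\leq C\tau^2\norm h,\qquad|\ip r{h'}|\by b\leq C\delta_l\norm h,
\]
where we used
(a)~that by Lemma~\ref{lem:errors}(ii) round $t$ contributes at most $C\tau^2\EE|\Sigma_t|$, and \eqref{eq:identify}, and
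(b)~that on $\sS_j$ the term $h'_t$ applies $\vw_t$ to the actual minus ideal inputs, the Cauchy--Schwarz inequality and \eqref{eq:identify}.
With $\norm h\leq\norm z+C\delta_l$, inequality \eqref{eq:follow} becomes $c\norm z^2\leq R/T+C(\delta_l+\tau^2)(\norm z+\delta_l)$.
Clipping does not increase the distance to the ideal forecast, so
\[
\delta_{l+1}\leq C\big(\delta_l+\tau^2+\sqrt{R/T}\big),\qquad\text{hence}\qquad\delta_{L+1}\leq C_2^L\big(\tau^2+\sqrt{R/T}\big)
\]
for a constant $C_2\geq1$.

\medskip\noindent\textit{The output stays away from $f$.}
The output $p$ satisfies $\norm{p-f}\geq c\tau\rho^L-\delta_{L+1}$, and the expected regret is at least $cT\norm{p-f}^2$.
Choose $\tau:=c_2(\rho/C_2)^L$ with a small constant $c_2$.
If $R\leq\tau^4T$, then $\delta_{L+1}\leq2c_2\tau\rho^L$ and the expected regret is at least $c\tau^2\rho^{2L}T\geq C^{-L}T$.
Otherwise $R\geq C^{-L}T$, and the claim holds because the expected regret is non-negative.
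\end{proof}

\subsection{Bounded Depth Requires a Hierarchy}

We return to arbitrary gates and consider square loss.
As in \cite{mattern23}, we now let each neuron have its regret bound on each of its cells separately.

\begin{dfn}
The \emph{solved} sets are the smallest family of subsets of $\sX$ with the following property: $\sS$ is solved if $f$ is linear on $\sS$, or if $\sS$ is contained in a union of solved cells of a single gate.
If $\sX$ is solved, then $f$ has a \emph{hierarchical cover}.
\end{dfn}

\noindent
Suppose $f$ has a hierarchical cover whose linear pieces have weights in $\sW$.
On a solved cell a neuron competes with the linear piece or with the input whose gate covers that cell.
If every containment is an equality, the cover is a hierarchical partition.
The regrets on the covering cells then add up, and induction gives regret $O(R)$ at a depth independent of $T$.
This is the argument of \cite{mattern23}.
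For a general cover the same induction works when $y_t=f(x_t)$, since then no round has negative regret.
We prove the converse.

\begin{thm}[Hierarchy]\label{thm:hierarchy}
Suppose learners with regret $R$ on each cell exist, and let there be one base forecast per gate.
In each of the following cases and for every $L$, there are learners with regret $R+3$ on each cell and a sequence with $y_t=f(x_t)$ on which the stated bound holds.
\begin{enumerate}[label=(\roman*)]
\item If $f$ has no hierarchical cover and $T\geq C$, then $\reg_T(f)\geq C^{-L}T$. Here $C$ depends on $\sC$, $\vphi$ and $f$.
\item For the flat gates, $f(x)=x/(2k)$ and $T\geq4k^2$, we have $\reg_T(f)\geq ck^{-2}e^{-CL/k}\,T$ with absolute constants.
\end{enumerate}
This remains true if regret is measured against all linear combinations of the inputs and $\vphi$ with weights from any prescribed set.
\end{thm}
\begin{proof}
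We prescribe all forecasts on a finite block of rounds.
On each cell, the prescribed loss over the block will be at most $1$, and at most that of every fixed linear combination of the inputs and $\vphi$.
We repeat the block as often as it fits and let all forecasts equal $f$ in the remaining rounds.
The learner of a cell follows this script while its observations agree with it, and then restarts as a learner with regret $R$.
Complete blocks add no regret, an incomplete block adds at most $1$ and the deviating round at most $2$.
So its regret is at most $R+3$ on every sequence.
For the signs below we use non-constant rows of a Sylvester--Hadamard matrix, which have mean $0$ and are orthogonal.
A block has one round for each pair of a point and a column.

\medskip\noindent\textit{Case (i).}
Let $\sU$ consist of $\sX$ and all unsolved cells.
There is a finite set $\sZ$ of points such that for each $\sS\in\sU$, $f$ is not linear on $\sS\cap\sZ$, and $\sS\cap\sZ$ meets an unsolved cell of every gate.
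(For the first property note that $f$ is not linear on $\sS$ exactly if $(\boldsymbol0,1)$ is in the span of the vectors $(\vphi(x),f(x))$, $x\in\sS$.)
Let $\norm\cdot_\sS^2$ sum squares over $\sS\cap\sZ$ and average over columns, and let $V:=\min_{\sS\in\sU}\min_{\vw\in\RR^n}\norm{f-\vw^\T\vphi}_\sS^2>0$.
Let $u_j$ be the sign $s_j$ on the unsolved cells of the $j$-th gate and $0$ elsewhere.
Neuron $j$ of layer $l\geq0$ forecasts $f+\tau_lu_j$, and the output neuron forecasts $f+\tau_{L+1}$.
Here $\tau_0\leq\sqrt V$ is a small constant and $\tau_{l+1}^2:=\tau_l^2/(2K|\sZ|)$.

On solved cells the script has no loss.
On $\sS\in\sU$, a combination whose input weights $w_j$ sum to $s$ has squared error at least
\[
(s-1)^2V+\tau_l^2\sum_jw_j^2\geq\big((s-1)^2+s^2\big)\frac{\tau_l^2}K\geq\frac{\tau_l^2}{2K}=\tau_{l+1}^2|\sZ|,
\]
which is at least that of the script.
The output loses $\tau_{L+1}^2/2$ in at least $T/2$ rounds.

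\medskip\noindent\textit{Case (ii).}
At most $4k$ columns suffice for $k+1$ signs.
Neuron $j$ of layer $l$ forecasts $f+\tau_lu_j^l$, where $\tau_l:=\frac{c_3}k(1-\frac1k)^l$ for a small absolute constant $c_3$.
It has no loss on $\{j\}$.
Let $\EE$ be the average over the block.
There is an absolute constant $V>0$ with $\EE[\one_{\sS_j}(f-w)^2]\geq V$ for all $j$ and $w\in\RR$.
Let $\mu:=\tau_l^2\,\EE[(u_j^{l+1})^2]\leq V/k$.
By Lemma~\ref{lem:errors}(ii) and the Cauchy--Schwarz inequality, a combination whose input weights sum to $s$ has squared error on $\sS_j$ at least
\[
(s-1)^2V+s^2\mu\geq\frac{\mu V}{\mu+V}\geq\Big(1-\frac1k\Big)^2\mu,
\]
and the right side is that of the script.
The output loses $\frac12\tau_{L+1}^2(u_0^{L+1})^2\geq ck^{-2}e^{-CL/k}$ in at least $T/2$ rounds.
\end{proof}

\noindent
By (ii), a guarantee of $O(kR)$ requires depth $\Omega(k\log\frac T{k^3R})$ once $T\geq Ck^3R$.
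So for large $T$ the depth in Theorem~\ref{thm:cpf} is optimal in both $k$ and $T$.

\section{Conclusion}

We determined, up to constant factors, the regret that local learning guarantees in a deep GLN with arbitrary gates.
Logarithmic regret does not depend on a hierarchy.
It is guaranteed exactly when the cells on which the competitor is linear carry a signed partition of unity.
A hierarchy serves to keep the depth independent of the horizon.

Several questions remain.
For noisy labels we showed that bounded depth needs a hierarchical cover, while a hierarchical partition is known to suffice, and the exact condition between the two is open.
Theorem~\ref{thm:depth} holds for all weight-based learners, but only for flat gates with one neuron per gate and layer, and it would be useful to extend it to all gates without a hierarchical cover.
Finally, $\Phi$ is explicit, so it could serve as a criterion for choosing the contexts of a compressor.

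\appendix
\section{Ridge Regression}
\label{app:ridge}

\paragraph{Overview.}
We show that the $\sqrt T$ obstruction of Theorem~\ref{thm:three}(ii) also occurs without laziness.
Consider square loss and online ridge regression \cite{vovk01} on each cell, centered at the average $\bar v_t$ of the inputs $\vv_t$.
With $\vz_t:=(\vphi(x_t),\vv_t)$ the neuron forecasts $\bar v_t+\vth^\T\vz_t$, clipped to $\sY$, where
\[
\vth:=\vA^{-1}\vb,\qquad\vA:=\boldsymbol I+\sum_s\vz_s\vz_s^\T,\qquad\vb:=\sum_s(y_s-\bar v_s)\vz_s,
\]
and $s$ ranges over the earlier rounds in the current cell.
Constants depend on $\sC$, $K$, $\vphi$ and $f$.

\begin{thm}[Ridge Loss]
Suppose some point $x^*$ lies in no cell on which $f$ is linear.
Then the GLN of depth $L$ with ridge regression has a sequence with $\reg_T(f)\geq c\sqrt T/L-1$.
\end{thm}

\noindent
This covers threshold gates and a step function with two jumps, at every depth that is $o(\sqrt T)$.

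\begin{proof}
Let $N:=\lfloor c_4\sqrt T/L\rfloor$ for a small constant $c_4$.
We may assume $N\geq1$, so $T$ is large and $N\leq T/2$.
Choose a finite set $\sZ\ni x^*$ such that $f$ is not linear on $\sS\cap\sZ$ for any cell $\sS\ni x^*$.
The first $T-N$ rounds cycle through $\sZ$, with the label and all base forecasts equal to $f(x_t)$.
In these rounds $\vb=\boldsymbol0$ everywhere and all neurons forecast $f(x_t)$.
The last $N$ rounds have feature $x^*$, label $f(x^*)$ and base forecasts $p:=f(x^*)-\frac14$.
Let $\delta_l$ be the largest distance from $p$ of a forecast of layer $l$ in these rounds, so $\delta_0=0$.

Fix one of these rounds, a neuron in layer $l+1$ and its cell $\sS\ni x^*$.
Let $\sU$ be the span of the vectors $(\vphi(x),f(x)\one)$, $x\in\sS\cap\sZ$.
It contains $(\boldsymbol0,\one)$ and hence $\vz^0:=(\vphi(x^*),p\one)$.
Define $\vA^0$ and $\vb^0$ like $\vA$ and $\vb$, but with all inputs in the last $N$ rounds replaced by $p$.
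Then $\vA^0\succeq\boldsymbol I$, it maps $\sU$ to itself, and its eigenvalues on $\sU$ are at least $cT$.
Moreover $\vb^0\in\sU$, $\norm{\vb^0}\leq CN$, and both $\norm{\vA-\vA^0}$ and $\norm{\vb-\vb^0}$ are at most $CN\delta_l$.
If $N\delta_l$ is below a small constant, the identity $\vth=(\vA^0)^{-1}(\vb-(\vA-\vA^0)\vth)$ yields
\[
\norm\vth\leq C(N/T+N\delta_l)\qquad\text{and then}\qquad|\vth^\T\vz^0|\leq CN/T.
\]
As $|\bar v_t-p|\leq\delta_l$ and $\norm{\vz_t-\vz^0}\leq C\delta_l$, we get $\delta_{l+1}\leq\delta_l+C_3(N/T+N\delta_l^2)$ for a constant $C_3$.
By induction $\delta_l\leq2C_3lN/T\leq4C_3c_4/\sqrt T$ for all $l\leq L+1$.
Indeed, for small $c_4$ this bound makes $N\delta_l$ small and gives $\delta_l^2\leq1/T$.
So $\delta_{L+1}\leq\frac18$, and the output loses at least $\frac1{128}$ in each of the last $N$ rounds, while $f$ has no loss.
\end{proof}

\end{document}
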